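\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Odd}{\mathcal{O}}
\DeclareMathOperator{\mob}{mob}
\DeclareMathOperator{\Cat}{Cat}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Local maxima of the folded normal likelihood]%
{The Folded Normal Likelihood Has at Most Eleven Local Maxima,\\
and All Eleven Can Be Global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

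\begin{abstract}
How many local maxima can the folded normal likelihood have when the mean and the variance are
both unknown? We prove that (i) every nonconstant sample, of any size, has at most $21$ critical
points and at most $11$ local maxima, that is, six up to sign; (ii) both bounds are attained for
every sufficiently large sample size; and (iii) all eleven local maxima can be global.
In particular, the maximum likelihood estimator need not be unique up to sign, although it is for
almost every sample. The same statements hold for the balanced symmetric two-component Gaussian
mixture with unknown variance.
The profile score is the difference between a Stieltjes transform built from the data and that of
the Marchenko--Pastur law. M\"obius inversion turns the resulting interpolation problem into a
moment problem, whose continued fraction has eleven positive coefficients followed by a negative one.
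\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and prior literature}\label{sec:intro}

The likelihood of the folded normal model $|N(\mu,\sigma^2)|$ is even in $\mu$, so its maximizers
come in sign orbits. This paper asks how many orbits of local or global maximizers there can be.
The likelihood equation is transcendental and has one term for each observation, so one might expect
the answer to be either one or unbounded. It is six.

The distribution was studied by Leone, Nelson and Nottingham \cite{LNN}, and likelihood inference for
it by Johnson \cite{Johnson} and Sundberg \cite{Sundberg}. The likelihood equations reduce to one
equation in one unknown; Tsagris, Beneki and Hassani \cite[Section~4]{TBH} review this reduction and
describe three solutions, namely zero and a symmetric pair. Our starting point is the profile analysis
of Mallik \cite{Mallik}, who proves that the maximum likelihood estimator (MLE) exists for nonconstant
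samples, is consistent at the orbit level, and is unique up to sign when $\sigma$ is held fixed.
Uniqueness up to sign of the joint maximizer for every nonconstant sample is also asserted there.
We show that this last assertion fails, and by exactly how much.

Up to a constant factor, the same likelihood belongs to the mixture
$\frac12N(\mu,\sigma^2)+\frac12N(-\mu,\sigma^2)$. Dwivedi et al.\ \cite{Dwivedi} analyze the EM
iteration of that model near $\mu=0$ for Gaussian data. For arbitrary data, Am\'endola, Drton and
Sturmfels \cite{ADS} asked whether the likelihood of a mixture of two univariate Gaussians has a
universally bounded number of nontrivial critical points, and showed that it does not when all five
parameters are free. There is also no such bound for the one-parameter Cauchy location model
\cite{Reeds}, \cite[Remark~3]{ADS}. We know of no earlier bound for the folded normal that is
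independent of the sample size.

Several of our tools are classical: Markov-type bounds for rational interpolants of Stieltjes
transforms \cite{KN,GL}, the truncated moment problem and its continued fraction \cite{KN,Wall}, and
the modified Chebyshev algorithm \cite{Gautschi}. Our proof of almost-everywhere uniqueness
differentiates with respect to the data, an idea used by Cox \cite{Cox} and Wang \cite{Wang}.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A universal bound: at most $21$ critical points and $11$ local maxima for every nonconstant
sample, and for the expected log-likelihood under every nondegenerate law with a finite second moment
(Theorem~\ref{thm:upper}).
\item Sharpness: for every large $n$ there is a sample of size $n$ with exactly $21$ critical points
and exactly $11$ global maximizers. Samples with $11$ local maxima fill a nonempty open set
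(Theorem~\ref{thm:sharp}).
\item Uniqueness of the MLE up to sign fails already for $n=10$, and holds for almost every sample
whenever $n\ge2$ (Propositions~\ref{prop:ten} and~\ref{prop:ae}).
\end{enumerate}
The numerical inputs to the proofs are values of elementary functions and the two finite
computations tabulated in Appendix~\ref{app:finite}.

\section{Profile geometry and the moment functional}\label{sec:profile}

This section reduces the count of critical points to a count of zeros of a difference of two
Stieltjes transforms, and introduces the moment sequence that determines the answer.

\subsection{Model, symmetry, and criteria}

For $(\mu,\sigma)\in\Theta:=\R\times(0,\infty)$ the folded normal density is
\[
f(y;\mu,\sigma)=\frac{2}{\sigma\sqrt{2\pi}}\exp\Big(-\frac{y^2+\mu^2}{2\sigma^2}\Big)
\cosh\Big(\frac{y\mu}{\sigma^2}\Big),\qquad y\ge0 .
\]
The \emph{orbit} of $(\mu,\sigma)$ is $\{(\pm\mu,\sigma)\}$. Let $Y\ge0$ be a nonconstant random
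variable with $\E Y^2<\infty$, and put
\[
M(\mu,\sigma):=\E\log f(Y;\mu,\sigma).
\]
When $Y$ has the empirical law of $y_1,\dots,y_n$, the log-likelihood is $\ell_n=nM$.
Rescaling $Y$ only rescales the parameters, so we normalize
\[
\E Y^2=1,\qquad\text{and then}\qquad \E Y<1 .
\]

\subsection{Profile likelihood in $\mu/\sigma^2$}

Let $a:=\mu/\sigma^2$ and $x:=a^2$. We use two further coordinates and one function:
\begin{equation}\label{eq:coords}
\tau:=\sqrt{1+4x},\qquad \zeta:=\frac{\tau-1}{\tau+1},\qquad C(x):=\frac{2}{1+\tau}=1-\zeta .
\end{equation}
Then $x=\zeta/(1-\zeta)^2$, and $aC(a^2)=\sqrt\zeta$ for $a\ge0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(x):=\E\log\cosh(\sqrt x\,Y)-\frac12\int_0^xC
=\E\log\cosh(\sqrt x\,Y)-\frac{\tau-1}{2}+\frac12\log\frac{1+\tau}{2},
\end{equation}
and
\[
S(x):=\frac{\E[Y\tanh(\sqrt x\,Y)]}{\sqrt x},\qquad D(x):=S(x)-C(x)=2\Lambda'(x).
\]

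\begin{lemma}[Reduction to one variable]\label{lem:profile}
The map $(\mu,\sigma)\mapsto a$ takes the critical points, local maximizers and global maximizers of
$M$ bijectively to those of $a\mapsto\Lambda(a^2)$. The critical points are $a=0$ and $a=\pm\sqrt x$
with $x>0$ and $D(x)=0$. Moreover, $D(x)<0$ whenever $\sqrt\zeta\ge\E Y$.
\end{lemma}

\begin{proof}
In the coordinates $(a,s)$ with $s=\sigma^2$,
\[
M=\mathrm{const}-\frac12\log s-\frac1{2s}-\frac{a^2s}{2}+\E\log\cosh(aY),
\qquad
\partial_sM=\frac{1-s-a^2s^2}{2s^2}.
\]
For fixed $a$, the only critical point in $s$ is the global maximizer $s=C(a^2)$. The maximized value
of the three terms containing $s$ has derivative $-C(x)/2$ in $x$. Hence the profile is
$\Lambda(a^2)$ plus a constant. The last claim follows from
$aD(a^2)=\E[Y\tanh(aY)]-\sqrt\zeta$ for $a>0$.
\end{proof}

\subsection{Stieltjes representation and M\"obius inversion}

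Let $\Odd$ be the set of odd positive integers, let $\mob$ be the M\"obius function, and set
$W:=4Y^2/\pi^2$. Define two probability measures by
\[
\int\phi\,d\nu:=2\sum_{m\in\Odd}\E\Big[\frac W{m^2}\,\phi\Big(\frac W{m^2}\Big)\Big],
\qquad
\rho(du):=\frac1{2\pi}\sqrt{\frac{4-u}{u}}\;\mathbf 1_{(0,4)}(u)\,du .
\]
The second is the Marchenko--Pastur law, whose $j$th moment is the Catalan number $\Cat_j$.
Its Stieltjes transform and the expansion $t^{-1}\tanh t=\sum_{m\in\Odd}8/(\pi^2m^2+4t^2)$ give
\begin{equation}\label{eq:stieltjes}
C(x)=\int\frac{\rho(du)}{1+xu},\qquad S(x)=\int\frac{\nu(du)}{1+xu}.
\end{equation}
In particular, $D$ is analytic on $(0,\infty)$.

If $\psi$ is continuous on $[0,\infty)$ and $\psi(w)/w$ is bounded, then
\begin{equation}\label{eq:mobius}
\E\psi(W)=\frac12\sum_{m\in\Odd}\mob(m)\int\psi\Big(\frac u{m^2}\Big)\frac{\nu(du)}u .
\end{equation}
Indeed, the right side is the absolutely convergent sum
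$\sum_{m,l\in\Odd}\mob(m)\,\E\psi(W/(ml)^2)$, and $\sum_{m\mid k}\mob(m)=0$ for $k>1$.
Replacing $\nu$ by $\rho$ gives a functional that does not depend on the data:
\begin{equation}\label{eq:L}
L(\psi):=\frac12\sum_{m\in\Odd}\mob(m)\int\psi\Big(\frac u{m^2}\Big)\frac{\rho(du)}u .
\end{equation}
It is defined for continuous $\psi$ on $[0,4]$ with $\psi(w)=O(w)$. Put $\kappa_0:=1$ and
\begin{equation}\label{eq:kappa}
\kappa_j:=L(w^j)=\frac{\Cat_{j-1}}{2\lambda_j},\qquad
\lambda_j:=\sum_{m\in\Odd}m^{-2j},\qquad j\ge1 .
\end{equation}
These are the moments that $W$ would need for the profile to be constant.

Let $Q_k(w):=\sum_{j=0}^k(-1)^j\binom{k+j}{2j}w^j$, so that
$Q_k(4\sin^2\theta)=\cos((2k+1)\theta)/\cos\theta$. Set
\begin{equation}\label{eq:p}
p:=\frac{5Q_6+Q_5+Q_4+\dots+Q_0}{11}
=\frac{11-140w+406w^2-456w^3+235w^4-56w^5+5w^6}{11}.
\end{equation}

\begin{lemma}[Eleven moments are feasible, twelve are not]\label{lem:moments}\leavevmode
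\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The matrices $(\kappa_{i+j})_{i,j=0}^5$ and $(\kappa_{i+j+1})_{i,j=0}^5$ are positive definite.
\item $L(1-p^2)>1.074$.
\end{enumerate}
\end{lemma}

Both parts are verified in Appendix~\ref{app:finite}.

\begin{remark}[Where the count comes from]
Under our normalization, $D$ vanishes to order $r$ at $0$ when $\E W^j=\kappa_j$ for $j\le r$.
Part (i) allows $r=11$. One of these zeros is forced by the normalization, and the other ten can be
split off into $(0,\infty)$. Part (ii) forbids $r=12$, because $\E[1-p(W)^2]\le1$.
The main work is to show that nothing is gained by placing the zeros away from the origin.
\end{remark}

\section{The universal bound: interpolation, localization, and a test function}\label{sec:upper}

This section shows that $D$ has at most ten positive zeros. We assume there are eleven and
(1) bound $D$ by a Blaschke product, (2) deduce that the zeros are small on average, and
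(3) construct a function bounded by $1$ whose expectation exceeds $1$.

\subsection{Standing assumption and notation}\label{sec:standing}

Until Theorem~\ref{thm:upper}, suppose that $D$ has at least eleven zeros in $(0,\infty)$, counted with
multiplicity. The zeros are isolated, and $D<0$ for large $x$. Let $x_1\le\dots\le x_{11}$ be the eleven
largest. Then
\begin{equation}\label{eq:G}
D(x)=G(x)\prod_{i=1}^{11}(x-x_i),\qquad G\text{ analytic on }(0,\infty),\qquad
G\le0\text{ on }[x_1,\infty).
\end{equation}
Let $\tau_i,\zeta_i$ correspond to $x_i$ under \eqref{eq:coords}, and put
\[
\Pi(u):=\prod_{i=1}^{11}(1+x_iu),\qquad
B:=\prod_{i=1}^{11}\frac{\zeta-\zeta_i}{1-\zeta_i\zeta}=\prod_{i=1}^{11}\frac{\tau-\tau_i}{\tau+\tau_i}.
\]
Let $V_d$ be the space of functions $q/\Pi$ with $q$ a polynomial of degree at most $d$.
By \eqref{eq:stieltjes} and partial fractions, $\nu$ and $\rho$ give the same integral to each element
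of $V_{10}$. They have equal mass, so they also agree on $V_{11}$.

\subsection{Two-sided bounds from interpolation}

\begin{lemma}[Markov-type bounds]\label{lem:markov}
For every $x>0$, the number $D(x)$ lies between
\[
-\frac{(1-\zeta^2)\,\zeta B}{1+\zeta^2B}\qquad\text{and}\qquad\frac{(1-\zeta^2)\,B}{1-\zeta B}.
\]
\end{lemma}

\begin{proof}
Adding $C$ to these two expressions gives
\[
S_1:=\frac{(1-\zeta)(1-\zeta B)}{1+\zeta^2B},\qquad S_2:=\frac{(1-\zeta)(1+B)}{1-\zeta B}.
\]
Both are invariant under $\zeta\mapsto1/\zeta$, so both are rational functions of $x$.
Since $\zeta^2B$ and $\zeta B$ are Blaschke products, the denominators have $13$ and $12$ zeros
respectively, all simple and on the unit circle. We have $B=\pm1$ at $\zeta=\pm1$. Hence the zero
$\zeta=-1$ cancels in $S_1$, the zeros $\zeta=\pm1$ cancel in $S_2$, and $S_1$ vanishes at $x=\infty$.
Each remaining conjugate pair gives a simple pole in $x\in(-\infty,-1/4)$.

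Thus $S_j(x)=\int(1+xu)^{-1}\nu_j(du)$ for real measures $\nu_j$. Here $\nu_1$ is supported on six
points $u_k\in(0,4)$, and $\nu_2$ on $0$ and five points $u_k'\in(0,4)$. Both $S_j-C$ vanish at the
$x_i$ with the required multiplicities, and $S_1(0)=1$. So $\nu_1$ agrees with $\nu$ on $V_{11}$, and
$\nu_2$ agrees with $\nu$ on $V_{10}$.

Let $q_1(u):=\prod_k(u-u_k)^2$, $q_2(u):=u\prod_k(u-u_k')^2$, and $c_j:=\Pi(-1/x)/q_j(-1/x)$.
The function
\[
u\mapsto\frac{1-c_j\,q_j(u)/\Pi(u)}{1+xu}
\]
lies in $V_{11}$ for $j=1$ and in $V_{10}$ for $j=2$. Since $q_j$ vanishes on the support of $\nu_j$,
\[
S(x)-S_j(x)=c_j\int\frac{q_j(u)}{\Pi(u)(1+xu)}\,\nu(du).
\]
The integrals are nonnegative and $c_1c_2\le0$. So $S$ lies between $S_1$ and $S_2$.
\end{proof}

\subsection{Localization of the zeros}

\begin{lemma}[The zeros are small on average]\label{lem:local}
We have
\[
\bar\tau:=\frac1{11}\sum_{i=1}^{11}\tau_i<\frac{21}{11}
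\qquad\text{and}\qquad
X:=x_1+\sum_{i=1}^{10}x_i\le9 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 ($\tau_{10}<9$).}
By \eqref{eq:G}, $D'(x_{10})\ge0$. At $a=\sqrt{x_{10}}$ this gives
$\E[Y^2\sech^2(aY)]\ge d\sqrt\zeta/da$. Multiply by $a^2$ and use $\cosh t>3t/2$ to get
\[
\frac{\tau_{10}-1}{2\tau_{10}}\le\E\big[(aY)^2\sech^2(aY)\big]<\frac49 .
\]

\medskip\noindent\textbf{Step 2 ($\E Y<0.885$).}
Bound the last factor of $B$ by $1$ in modulus, and use $1<\tau_i<9$ for the others. This gives
\[
|B|\le\Big(\frac{9-\tau}{9+\tau}\Big)^{10}\le e^{-20\tau/9}\quad(1\le\tau\le3),
\qquad
|B|\le\zeta^{10}\quad(3\le\tau\le6).
\]
In both ranges $\zeta|B|\le0.025$. By Lemma~\ref{lem:markov}, $D\le(1-\zeta^2)|B|/0.975$ there.
Since $1-\zeta^2=4\tau/(1+\tau)^2$ and $dx=\tau\,d\tau/2$,
\[
\Lambda(35/4)\le\frac1{0.975}\int_1^6\frac{\tau^2}{(1+\tau)^2}\,|B|\,d\tau .
\]
The integral over $[1,3]$ is at most $\int_1^\infty\frac\tau4e^{-20\tau/9}d\tau<0.0177$.
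The function $\zeta^{10}$ is convex in $\tau\in[1,10]$, so the trapezoidal rule bounds the integral over
$[3,6]$ by
\[
\tfrac{36}{49}\Big[\tfrac12\big(\tfrac12\big)^{10}+\big(\tfrac35\big)^{10}
+\big(\tfrac23\big)^{10}+\tfrac12\big(\tfrac57\big)^{10}\Big]<0.0303 .
\]
Hence $\Lambda(35/4)<0.05$. Using $\log\cosh t\ge t-\log2$ in \eqref{eq:Lambda}, we obtain
\[
\E Y\le\frac{2}{\sqrt{35}}\Big(0.05+\log2+\frac52-\frac12\log\frac72\Big)<0.885 .
\]

\medskip\noindent\textbf{Step 3 (the bound on $\bar\tau$).}
At $\tau=10$ we have $\zeta=9/11$ and $\sqrt\zeta>0.885$, so $\tau_{11}<10$ by Lemma~\ref{lem:profile}.
Suppose $\bar\tau\ge21/11$. Concavity of $t\mapsto\log\frac{10-t}{10+t}$ on $[0,10)$ gives
$0<B\le(89/131)^{11}<0.01424$ at $\tau=10$. At that point, Lemma~\ref{lem:markov} yields
\[
\E Y\ge\sqrt x\,S(x)\ge\sqrt\zeta\,\big(1-\zeta(1+\zeta)B\big)
\ge\frac3{\sqrt{11}}\Big(1-\frac{180}{121}\cdot0.01424\Big)>0.885,
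\]
which contradicts Step 2.

\medskip\noindent\textbf{Step 4 (the bound on $X$).}
Put $d_i:=\tau_i-1$, so that $x_i=d_i/2+d_i^2/4$. Then $X$ is a convex function on the simplex
$\{0\le d_1\le\dots\le d_{11},\ \sum d_i\le10\}$. At a nonzero vertex, the largest $k$ coordinates equal
$10/k$ and the others vanish. There $X=5+20/k-25/k^2\le9$ if $k\le10$, and $X=5+25/11$ if $k=11$.
\end{proof}

\subsection{A rational test function}

Define
\[
\Pi_*(w):=(1+x_1w)\prod_{i=1}^{10}(1+x_iw),\qquad\gamma:=\frac{p^2}{\Pi_*},\qquad g:=1-\gamma .
\]
In $\Pi_*$ the largest zero has been replaced by a second copy of the smallest. This keeps the poles of
$\gamma$ away from the origin, and the error it causes has a favorable sign.

\begin{lemma}[Two inequalities for $g$]\label{lem:test}
We have
\[
\textnormal{(i)}\quad\int\frac{g(u)}u\,(\nu-\rho)(du)\ge0,
\qquad\qquad
\textnormal{(ii)}\quad L(g)>1.054 .
\]
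\end{lemma}

\begin{proof}
(i) For $x_0>0$ different from every $x_i$, let
\[
\phi_{x_0}(u):=\frac1u\bigg(1-\frac{p(u)^2}{(1+x_0u)\prod_{i\le10}(1+x_iu)}\bigg).
\]
Since $p(0)=1$, there is no pole at $0$. By partial fractions, $\phi_{x_0}$ is the sum of an element of
$V_{11}$ and
\[
\frac{x_0^{11}\,p(-1/x_0)^2}{\prod_{i\le10}(x_0-x_i)}\cdot\frac1{1+x_0u}.
\]
Therefore \eqref{eq:stieltjes} and \eqref{eq:G} give
\[
\int\phi_{x_0}\,d(\nu-\rho)=x_0^{11}\,p(-1/x_0)^2\,(x_0-x_{11})\,G(x_0).
\]
Let $x_0\to x_1$. The integrands converge boundedly to $g(u)/u$, and the right side has a nonnegative
limit.

(ii) Write $g=(1-p^2)+\psi$ with $\psi:=p^2(1-1/\Pi_*)\ge0$. Put
$J(m):=\int\psi(u/m^2)\,u^{-1}\rho(du)$. Then
\[
mJ(m)=\frac1{2\pi}\int_0^4\psi(w)\,w^{-3/2}\sqrt{(4-m^2w)_+}\,dw
\]
is nonnegative and nonincreasing in $m$. The partial sums of $\sum_{m\in\Odd}\mob(m)/m$ are positive up
to $m=47$. Indeed, their decreasing runs end at $m=13,19,31,37,47$, where they exceed
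$0.15$, $0.11$, $0.04$, $0.08$, $0.03$. Summation by parts gives
$\sum_{m\in\Odd,\,m\le47}\mob(m)J(m)\ge0$.

On $[0,4/49^2]$ we have $0\le p\le1$ and $1-1/\Pi_*(w)\le Xw\le9w$. So $J(m)\le9/m^2$ for $m\ge49$.
The Euler products give
\begin{equation}\label{eq:euler}
\sum_{m\in\Odd}\frac{\mob(m)}{m^2}=\frac8{\pi^2},\qquad
\sum_{m\in\Odd}\frac{|\mob(m)|}{m^2}=\frac{12}{\pi^2}.
\end{equation}
Thus the sum of $m^{-2}$ over odd $m$ with $\mob(m)=-1$ is $2/\pi^2<0.20265$. The odd primes up to $47$
contribute more than $0.19836$ to it. Hence $L(\psi)\ge-\frac92\cdot0.00429>-0.02$, and
Lemma~\ref{lem:moments}(ii) completes the proof.
\end{proof}

\subsection{Uniform control of the dilated terms}\label{sec:contour}

The terms with $m\ge3$ in \eqref{eq:mobius} are not determined by the interpolation conditions.
We estimate them by a contour integral.

Since $p(1.21)>0>p(1.44)$, there is $t_*\in(1.1,1.2)$ such that $w_*:=t_*^2$ is a root of $p$. Put
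\[
\bar g:=1-\gamma\,\mathbf 1_{[0,w_*]},\qquad
\Delta_m:=\int\bar g\Big(\frac u{m^2}\Big)\frac{(\nu-\rho)(du)}u .
\]
The function $\bar g$ is continuous, $\bar g(w)/w$ is bounded, and $g\le\bar g\le1$ on $[0,\infty)$.

Let $\Gamma$ be the image under $t\mapsto t^2$ of the polygonal path
\[
t_*\ \to\ t_*+\tfrac i4\ \to\ -t_*+\tfrac i4\ \to\ -t_* .
\]
This is a positively oriented simple closed curve in $\{\re w\ge-1/16\}$. It encloses $[0,w_*)$ and
meets $[0,\infty)$ only at $w_*$. Write $d(w)$ for the distance from $w$ to $[0,\infty)$.
For complex $v\notin[0,4]$, write $B[v]$ for the value of $B$ at $x=-1/v$, that is, at
$\tau=\sqrt{1-4/v}$ with $\re\tau>0$. Appendix~\ref{app:contour} derives the following from
Lemma~\ref{lem:local}.

\begin{lemma}[Estimates on $\Gamma$]\label{lem:gamma}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $|B[m^2w]|<0.00175$ for all $w\in\Gamma$ and $m\ge3$.
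\item $\displaystyle\int_\Gamma\frac{|\gamma(w)|}{|w|\,d(w)}\,|dw|<800$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Remainder bound]\label{lem:remainder}
For every $m\ge3$, $|\Delta_m|\le0.46/m^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (a nonnegative element of $V_{11}$).}
The function $\omega:=2-B-1/B$ is even in $\tau$, so it is a rational function of $u=4/(1-\tau^2)$.
Since $\tau^2-\tau_i^2=-4(1+x_iu)/u$, it belongs to $V_{11}$. For $0<u\le4$ we have $|B|=1$. For $u>4$
we have $0<\tau<1$, so $B<0$. Hence $\omega\ge0$ on $[0,\infty)$, and the positive measures $\omega\nu$
and $\omega\rho$ have the same mass $A$.

Substitute $\zeta=e^{i\varphi}$ and $u=2-2\cos\varphi$. Then $\rho$ becomes
$\pi^{-1}(1+\cos\varphi)\,d\varphi$ on $[0,\pi]$, and
\[
A=2-\Big(2B+\frac{dB}{d\zeta}\Big)\Big|_{\zeta=0}
=2+2\prod_i\zeta_i-\sum_j(1-\zeta_j^2)\prod_{i\ne j}\zeta_i<2.001 .
\]
For the last step, concavity and $\bar\tau<2$ give $\prod_i\zeta_i\le3^{-11}$.

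\medskip\noindent\textbf{Step 2 (the Cauchy transform).}
For $v\notin[0,\infty)$ let $K(v):=\int(v-u)^{-1}(\nu-\rho)(du)$. If $v$ is not a pole of $\omega$, the
function $u\mapsto(\omega(v)-\omega(u))/(v-u)$ lies in $V_{11}$. Therefore
\[
\omega(v)K(v)=\int\frac{\omega(u)}{v-u}\,(\nu-\rho)(du).
\]
The set $\{(v-u)^{-1}:u\ge0\}$ has diameter at most $1/d(v)$. For $\re v>0$ this holds because it lies
on a circle of diameter $1/|\im v|$. For $\re v\le0$ it holds because
$|v-u|\,|v-u'|\ge|v|\,|u-u'|$ when $u,u'\ge0$. So the right side has modulus at most $A/d(v)$.
Since $|\omega|=|1-B|^2/|B|$, Lemma~\ref{lem:gamma}(i) gives
\begin{equation}\label{eq:K}
|K(m^2w)|\le\frac{0.0036}{m^2\,d(w)},\qquad w\in\Gamma\setminus\{w_*\}.
\end{equation}
At a pole of $\omega$ the same bound follows by continuity.

\medskip\noindent\textbf{Step 3 (integration).}
The poles of $\gamma$ lie in $(-\infty,-1/9]$, which is outside $\Gamma$. For $u>0$ with
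$u\ne m^2w_*$, the residue theorem gives
\[
\frac{\bar g(u/m^2)}u=-\frac1{2\pi i}\int_\Gamma\frac{\gamma(w)}{w\,(m^2w-u)}\,dw .
\]
This holds whether $u/m^2$ is inside or outside $\Gamma$. By Lemma~\ref{lem:gamma}(ii) the integrand
has an integrable majorant independent of $u$. So the identity extends to $u=m^2w_*$, and we may
integrate it against $\nu-\rho$. With \eqref{eq:K} we obtain
$|\Delta_m|\le800\cdot0.0036/(2\pi m^2)<0.46/m^2$.
\end{proof}

\subsection{The bound on critical points and local maxima}

\begin{theorem}[Universal bound]\label{thm:upper}
Let $Y\ge0$ be nonconstant with $\E Y^2<\infty$. Then $D$ has at most ten zeros in $(0,\infty)$, counted
with multiplicity. Consequently $M$ has at most $21$ critical points in $\Theta$. It has at most $11$
local maximizers, and they form at most six orbits. In particular, this holds for the log-likelihood of
every nonconstant sample.
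\end{theorem}

\begin{proof}
Suppose $D$ has at least eleven zeros, and apply \eqref{eq:mobius} to $\bar g$. For the term $m=1$, use
$\bar g\ge g$ and Lemma~\ref{lem:test}(i). For $m\ge3$ and $u\le4$ we have $u/m^2<w_*$, so
$\bar g(u/m^2)=g(u/m^2)$ on the support of $\rho$. Lemma~\ref{lem:test}(ii), Lemma~\ref{lem:remainder}
and \eqref{eq:euler} now give
\[
1\ \ge\ \E\bar g(W)\ \ge\ L(g)+\frac12\sum_{m\in\Odd,\ m\ge3}\mob(m)\Delta_m
\ >\ 1.054-0.23\Big(\frac{12}{\pi^2}-1\Big)\ >\ 1.004,
\]
a contradiction.

Thus $a\mapsto\Lambda(a^2)$ has at most $21$ critical points on $\R$, and at most $11$ on $[0,\infty)$.
It is strictly monotone between consecutive critical points, so two consecutive ones cannot both be
local maximizers. Lemma~\ref{lem:profile} transfers these counts to $M$.
\end{proof}

\section{Sharpness and the orbit structure of the MLE}\label{sec:sharp}

This section constructs samples that attain the bound, and then shows that ties for the global maximum
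occur in small samples but have probability zero.

\subsection{Samples with prescribed moments}

We use the following classical fact \cite{KN}. If $(s_{i+j})_{i,j=0}^5$ and $(s_{i+j+1})_{i,j=0}^5$ are
positive definite, then $s_0,\dots,s_{11}$ are the moments of a positive measure with six atoms in
$(0,\infty)$, namely their Gauss quadrature.

\begin{lemma}[Moment matching with equal weights]\label{lem:design}
For every sufficiently large $n$ there are $w_1,\dots,w_n>0$, with $w_1,\dots,w_{11}$ distinct, such that
$n^{-1}\sum_iw_i^j=\kappa_j$ for $j=1,\dots,11$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}(i), the fact above applies to $s_j=\kappa_j-\varepsilon\sum_{k=1}^{11}k^j$ for
small $\varepsilon>0$. Add back atoms of mass $\varepsilon$ at $1,\dots,11$. This gives a finitely
supported probability measure on $(0,\infty)$ with moments $\kappa_0,\dots,\kappa_{11}$. It has at least
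eleven distinct atoms $v_k$, with weights $q_k>0$.

The Jacobian of the moments of orders $1,\dots,11$ with respect to $v_1,\dots,v_{11}$ is
$(jq_kv_k^{j-1})_{j,k}$, which is invertible by the Vandermonde formula. Replace the weights by
fractions $n_k/n\to q_k$ with $\sum_kn_k=n$. For large $n$, the implicit function theorem restores the
moments by a small change of $v_1,\dots,v_{11}$. List the $k$th atom $n_k$ times and reorder.
\end{proof}

\subsection{Eleven global maximizers}

\begin{theorem}[Sharpness]\label{thm:sharp}
For every sufficiently large $n$ there is a nonconstant sample in $(0,\infty)^n$ whose log-likelihood
has exactly $21$ critical points and exactly $11$ global maximizers, forming six orbits. Every sample in
a neighborhood of it has exactly $21$ critical points and exactly $11$ local maximizers.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Taylor coefficients).}
For $w\in(0,\infty)^n$ put $y_i:=\pi\sqrt{w_i}/2$. Let $\Lambda_w$ be given by \eqref{eq:Lambda} with the
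empirical law of the $y_i$, without assuming the normalization. It is analytic near $x=0$, jointly in
$(x,w)$. Since $\cosh(\pi\sqrt z/2)=\prod_{m\in\Odd}(1+z/m^2)$, the coefficient of $x^j$ in $\Lambda_w$ is
\begin{equation}\label{eq:taylor}
\frac{(-1)^{j-1}\lambda_j}{j}\Big(\frac1n\sum_{i=1}^nw_i^j-\kappa_j\Big),\qquad j\ge1 .
\end{equation}
At the point given by Lemma~\ref{lem:design}, these coefficients vanish for $j\le11$. Their Jacobian
with respect to $w_1,\dots,w_{11}$ is invertible there.

\medskip\noindent\textbf{Step 2 (six double zeros).}
Consider the twelve nodes $0,0,\varepsilon,\varepsilon,\dots,5\varepsilon,5\varepsilon$. For
$1\le j\le11$, let $F_j(\varepsilon,w)$ be the divided difference of $\Lambda_w$ on the first $j+1$ of
them. It is analytic in $(\varepsilon,w)$ for small $|\varepsilon|$, and equals \eqref{eq:taylor} at
$\varepsilon=0$. By the implicit function theorem, for small $\varepsilon>0$ there is a nearby $w$ with
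$F_1=\dots=F_{11}=0$.

Since $\Lambda_w(0)=0$, both $\Lambda_w$ and $\Lambda_w'$ vanish at $0,\varepsilon,\dots,5\varepsilon$.
The equation $F_1=0$ says that $n^{-1}\sum_iy_i^2=1$. So the sample is normalized, and $\Lambda_w$ is its
profile $\Lambda$.

\medskip\noindent\textbf{Step 3 (the maxima are global).}
The function $D=2\Lambda'$ vanishes at $\varepsilon,\dots,5\varepsilon$. By Rolle's theorem it also
vanishes in each interval $(k\varepsilon,(k+1)\varepsilon)$, $0\le k\le4$. By Theorem~\ref{thm:upper},
these ten zeros are simple and there are no others in $(0,\infty)$. Hence the sign of $D$ alternates and
is negative beyond $5\varepsilon$. It follows that $\Lambda\le0$, with equality exactly at
$0,\varepsilon,\dots,5\varepsilon$. Lemma~\ref{lem:profile} gives the first claim.

The ten sign changes of $D$ persist under small changes of the sample. Theorem~\ref{thm:upper} again
excludes further zeros, and the second claim follows.
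\end{proof}

\subsection{Ties in small samples and almost-everywhere uniqueness}

\begin{proposition}[A tie with ten observations]\label{prop:ten}
For some $c>10/3$, the sample consisting of nine ones and the value $c$ has at least two orbits of
global maximizers.
\end{proposition}

\begin{proof}
Normalize the sample. For $c\ge10/3$ we have $\E Y^4=10(9+c^4)/(9+c^2)^2>3$, so
$D'(0)=1-\E Y^4/3<0$.

At the point where $\sqrt\zeta=\E Y$, the inequality $\log\cosh t\ge t-\log2$ gives
$\Lambda\ge-\frac12\log(4(1-\zeta))$. For $c=10/3$ we have $1-(\E Y)^2=441/1810<1/4$, so $\max\Lambda>0$.

As $c\to\infty$, the normalized sample tends to $(0,\dots,0,\sqrt{10})$. For this limit $D'(0)<0$, and
$\coth^2t\ge t^{-2}+2/3$ gives
\[
S(x)\le(1+20x/3)^{-1/2}<(1+x)^{-1}\le C(x),\qquad0<x\le1 .
\]
The functions $D(x)/x$ converge uniformly on $[0,1]$. For $x\ge1$ and large $c$ we have
$\sqrt\zeta>0.6>\E Y$. So $D<0$ on $(0,\infty)$ for large $c$.

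Let $c_*$ be the supremum of those $c\ge10/3$ for which $\max\Lambda>0$. This condition is open, so
$10/3<c_*<\infty$ and $\max\Lambda=0$ at $c_*$. As $c$ approaches $c_*$ through such values, the
maximizers stay bounded by Lemma~\ref{lem:profile}. They stay away from $0$ because $D'(0)<0$ at $c_*$.
A limit point is a global maximizer $x>0$ that ties with $x=0$.
\end{proof}

\begin{proposition}[Uniqueness up to sign almost everywhere]\label{prop:ae}
Let $n\ge2$. For Lebesgue-almost every $y\in(0,\infty)^n$, the MLE consists of one orbit.
\end{proposition}

\begin{proof}
For nonconstant $y$, each maximizer satisfies $|\mu|\le\bar y$ and
$\mu^2+\sigma^2=n^{-1}\sum_iy_i^2$, by the proof of Lemma~\ref{lem:profile}. So, locally in $y$, the
maximizers lie in a compact subset of $\Theta$. Hence $y\mapsto\max_\Theta\ell_n$ is locally Lipschitz,
and differentiable almost everywhere.

At a point of differentiability, the derivative
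$\partial\ell_n/\partial y_i=-y_i/\sigma^2+a\tanh(ay_i)$ takes the same value at all maximizers. Two
distinct orbits have representatives with $a>a'\ge0$. For every $i$ we would then have
\[
\sigma^{-2}-\sigma'^{-2}=\int_{a'}^a\Big(\frac{\tanh(by_i)}{y_i}+b\sech^2(by_i)\Big)\,db .
\]
The right side is strictly decreasing in $y_i$, so the sample would be constant.
\end{proof}

\section{Discussion and further directions}\label{sec:discussion}

\subsection{Summary and consequences for computation}

The largest possible numbers of critical points, local maximizers and global maximizers of the folded
normal likelihood are $21$, $11$ and $11$. The critical points are exactly the fixed points of the EM map
\[
\mu^+=\frac1n\sum_iy_i\tanh\Big(\frac{y_i\mu}{\sigma^2}\Big),\qquad
(\sigma^+)^2=\frac1n\sum_iy_i^2-(\mu^+)^2 .
\]
Thus EM for the folded normal, or for $\frac12N(\mu,\sigma^2)+\frac12N(-\mu,\sigma^2)$, has at most $21$
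fixed points whenever the $|y_i|$ are not all equal. For large $n$, Theorem~\ref{thm:sharp} and
Proposition~\ref{prop:ae} show that five orbits of suboptimal local maxima occur with positive
probability under every folded normal law. The consistency theorem of \cite{Mallik} allows a set of
maximizers, so it is unaffected by the ties found here.

\subsection*{Limitations and future work}

We have not determined the least $n$ that gives eleven local maxima, and we do not claim that $n=10$ is
the least that gives a tie. The maxima in Theorem~\ref{thm:sharp} are close together and separated by
shallow valleys, and we do not know how deep those valleys can be. The corresponding count for the Rice
and noncentral chi families, where zeros of Bessel functions replace the odd integers, is not addressed
here.

\appendix

\section{The two finite computations}\label{app:finite}

This appendix proves Lemma~\ref{lem:moments}. Put $\delta_j:=1-1/\lambda_j$, where $\lambda_1=\pi^2/8$,
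$\lambda_2=\pi^4/96$, $\lambda_3=\pi^6/960$, and so on. Then $2\kappa_j=\Cat_{j-1}(1-\delta_j)$.
Decimals in the tables are rounded.

\subsection{The value of $L(1-p^2)$}

Write $121(1-p^2)=\sum_{j=1}^{12}(-1)^{j-1}e_jw^j$. Squaring \eqref{eq:p} gives the $e_j$ below.
\[
\begin{array}{r|r|r|l|r}
j&e_j&e_j\Cat_{j-1}&\delta_j&e_j\Cat_{j-1}\delta_j\\\hline
1&3080&3080&1.8943053\cdot10^{-1}&583.446\\
2&28532&28532&1.4465704\cdot10^{-2}&412.735\\
3&123712&247424&1.4449856\cdot10^{-3}&357.524\\
4&297686&1488430&1.5515495\cdot10^{-4}&230.937\\
5&437304&6122256&1.704107\cdot10^{-5}&104.330\\
6&414546&17410932&1.885845\cdot10^{-6}&32.834\\
7&261192&34477344&2.09240\cdot10^{-7}&7.214\\
8&110357&47343153&2.3237\cdot10^{-8}&1.100\\
9&30880&44158400&2.581\cdot10^{-9}&0.114\\
10&5486&26672932&2.87\cdot10^{-10}&0.008\\
11&560&9405760&3.2\cdot10^{-11}&0.000\\
12&25&1469650&3.5\cdot10^{-12}&0.000
\end{array}
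\]
The alternating sum of the column $e_j\Cat_{j-1}$ is $635$. That of the last column is less than
$375.03$. Hence
\[
L(1-p^2)>\frac{635-375.03}{242}>1.074,
\]
which is Lemma~\ref{lem:moments}(ii).

\subsection{Positivity of the Hankel matrices}

Expand the moment series as a Stieltjes continued fraction,
\[
\sum_{j\ge0}\kappa_jz^j=1\big/\big(1-\alpha_1z\big/(1-\alpha_2z/(1-\cdots))\big).
\]
The two matrices in Lemma~\ref{lem:moments}(i) are positive definite if and only if
$\alpha_1,\dots,\alpha_{11}$ exist and are positive \cite{Wall}. Let $P_k$ be the monic orthogonal
polynomials of the functional $\langle q\rangle:=2L(wq)$, with recurrence
$P_{k+1}=(w-b_k)P_k-\beta_kP_{k-1}$. Contraction of the continued fraction gives
\begin{equation}\label{eq:alpha}
\alpha_1=4/\pi^2,\qquad\alpha_{2k+1}+\alpha_{2k+2}=b_k,\qquad\alpha_{2k}\,\alpha_{2k+1}=\beta_k .
\end{equation}

We compute $b_k$ and $\beta_k$ by the modified Chebyshev algorithm \cite{Gautschi}, which avoids large
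cancellations. The monic polynomials $U_l:=(-1)^lQ_l$ are orthogonal for $\rho$. They satisfy $U_1=w-1$
and $wU_l=U_{l+1}+2U_l+U_{l-1}$ for $l\ge1$. So $T_{k,l}:=\langle P_kU_l\rangle$ obeys
\begin{align*}
T_{0,l}&=\mathbf 1_{\{l=0\}}-\sum_{j=0}^l(-1)^{l-j}\binom{l+j}{2j}\Cat_j\,\delta_{j+1},\\
T_{k+1,l}&=T_{k,l+1}+(2-b_k)T_{k,l}+T_{k,l-1}-\beta_kT_{k-1,l},
\end{align*}
with $T_{-1,l}=0$ and $b_0=1+T_{0,1}/T_{0,0}$. For $k\ge1$,
\[
b_k=2+\frac{T_{k,k+1}}{T_{k,k}}-\frac{T_{k-1,k}}{T_{k-1,k-1}},\qquad
\beta_k=\frac{T_{k,k}}{T_{k-1,k-1}} .
\]
The values of $T_{k,l}$, $b_k$ and $\beta_k$, carried to eight decimals and displayed to five, are
\[
\begin{array}{c|rrrrrr}
l\,\backslash\,k&0&1&2&3&4&5\\\hline
0&0.81057\\
1&0.17496&0.79884\\
2&-0.14892&0.17450&0.80451\\
3&0.11631&-0.14065&0.16545&0.81577\\
4&-0.08293&0.10522&-0.13250&0.15846&0.82145\\
5&0.05394&-0.07331&0.10067&-0.13049&0.15747&0.82123\\
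6&-0.03268&0.04842&-0.07311&0.10257&-0.13202&0.15817\\
7&0.02010&-0.03187&0.05160&-0.07683&0.10432\\
8&-0.01496&0.02291&-0.03648&0.05495\\
9&0.01454&-0.01930&0.02689\\
10&-0.01574&0.01826\\
11&0.01605\\\hline
b_k&1.21585&2.00258&1.98722&1.98859&1.99745&2.00090\\
\beta_k&&0.98553&1.00710&1.01400&1.00695&0.99973
\end{array}
\]
By \eqref{eq:alpha}, the coefficients $\alpha_1,\dots,\alpha_{12}$ are
\[
0.405,\ \ 0.811,\ \ 1.216,\ \ 0.787,\ \ 1.280,\ \ 0.707,\ \ 1.434,\ \ 0.555,\ \ 1.816,\ \ 0.182,\ \
5.50,\ \ -3.50 .
\]
The first eleven are positive, which proves Lemma~\ref{lem:moments}(i). The numbers $\pi^2\alpha_j/4$ are
rational and begin $1,2,3,33/17$, so the computation can also be repeated in exact arithmetic.

\section{Estimates on the contour}\label{app:contour}

This appendix proves Lemma~\ref{lem:gamma}. Write $w=t^2$, with $t=\xi+i\eta$ on the polygonal path of
Section~\ref{sec:contour}.

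\subsection{The Blaschke product}

At $v=m^2w$ we have $\tau^2=1-z^2$, where $z:=2/(mt)$. Put
\[
r:=|z|^2,\qquad N:=|\tau|^2,\qquad c:=\re\tau>0,\qquad h:=1.92>\bar\tau .
\]
We claim that
\begin{equation}\label{eq:claim}
N+h\le2hc .
\end{equation}
From $r^2=|\tau-1|^2|\tau+1|^2$ we get $4c^2=(N+1)^2-r^2$. So \eqref{eq:claim} is equivalent to
\begin{equation}\label{eq:claim2}
(h^2-1)N^2+2h(h-1)N-h^2r^2\ge0 .
\end{equation}
On the vertical sides, $r\le4/(9\cdot1.21)<1/2$. Hence $N\ge1-r\ge r\ge r^2$, and \eqref{eq:claim2} holds.
On the horizontal side, $|\im z|=mr/8\ge3r/8$. Therefore
\[
N^2=(1-r)^2+4(\im z)^2\ge1-2r+\tfrac{25}{16}r^2=(r-0.28)^2+(0.75r-0.96)^2 .
\]
Insert this bound for $N^2$, together with its consequence $N\ge r-0.28$. The left side of
\eqref{eq:claim2} is then at least $0.5111r^2-1.84r+1.697$. This quadratic has negative discriminant,
which proves \eqref{eq:claim}.

Since $\tau_i\ge1$,
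\[
\Big|\frac{\tau-\tau_i}{\tau+\tau_i}\Big|^2=\frac{H_i-1}{H_i+1},\qquad
1\le H_i:=\frac{N/\tau_i+\tau_i}{2c}\le\frac{N+\tau_i}{2c}.
\]
By \eqref{eq:claim}, the mean of the $H_i$ is at most $h$. The function $(H-1)/(H+1)$ is increasing and
concave. The arithmetic--geometric mean inequality and Jensen's inequality give
\[
|B[m^2w]|\le\Big(\frac{h-1}{h+1}\Big)^{11/2}=\Big(\frac{23}{73}\Big)^{11/2}<0.00175,
\]
which is Lemma~\ref{lem:gamma}(i).

\subsection{The integral of the test function}

Write $t=2\sin\theta$ with $\theta=\theta_1+i\theta_2$ and $|\theta_1|<\pi/2$. Then
$\xi=2\sin\theta_1\cosh\theta_2$ and $\eta=2\cos\theta_1\sinh\theta_2$. Hence
\[
|\cos\theta|\ge\cos\theta_1\ge\sqrt{1-\xi^2/4},\qquad
0\le\theta_2\le\frac1{8\sqrt{1-\xi^2/4}} .
\]
By \eqref{eq:p}, the function
$R(\theta):=p(w)\cos\theta=\frac1{11}\big(5\cos13\theta+\sum_{k=0}^5\cos(2k+1)\theta\big)$ satisfies
\[
|R(\theta)|\le\Phi(\theta_2),\qquad|R'(\theta)|\le13\,\Phi(\theta_2),\qquad
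\Phi(s):=\frac1{11}\Big(5\cosh13s+\frac{\sinh12s}{2\sinh s}\Big).
\]
The function $\Phi$ is increasing, with $\Phi(0.126)<2$ and $\Phi(5/32)<2.7$. Since $|\xi|<1.2$ on the
path, it follows that
\[
|p(w)|^2<4.1\quad\text{if }|\xi|\le\tfrac14,\qquad\qquad|p(w)|^2<11.4\quad\text{on all of }\Gamma .
\]
We split the integral into three parts and use $|dw|/|w|=2|dt|/|t|$.

\emph{The horizontal side with $|\xi|\le1/4$.} Here $-1/16\le\re w\le0$. So $d(w)=|t|^2$ and
$|\Pi_*(w)|\ge1-X/16\ge7/16$. The contribution is at most
\[
\frac{16}7\cdot4.1\int_{-1/4}^{1/4}\frac{2\,d\xi}{(\xi^2+1/16)^{3/2}}
=\frac{16}7\cdot4.1\cdot32\sqrt2<425 .
\]

\emph{The horizontal side with $|\xi|\ge1/4$.} Here $\re w\ge0$. So $|\Pi_*(w)|\ge1$ and
$d(w)=|\xi|/2$. The contribution is at most
\[
2\cdot11.4\int_{1/4}^\infty\frac{4\,d\xi}{\xi\sqrt{\xi^2+1/16}}=11.4\cdot32\arsinh1<322 .
\]

\emph{The vertical sides.} Here $|\Pi_*(w)|\ge1$ and $d(w)=2t_*\eta$. The function $R$ vanishes at
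$t=\pm t_*$, and $|d\theta/dt|\le1/1.6$. So $|p(w)|\le13\cdot2.7\,\eta/(1.6\cdot0.8)\le28\eta$.
The two sides together contribute at most
\[
2\int_0^{1/4}\frac{(28\eta)^2}{t_*^2\,\eta}\,d\eta<41 .
\]
The total is less than $800$, which is Lemma~\ref{lem:gamma}(ii).

\begin{thebibliography}{99}

\bibitem{ADS} C.~Am\'endola, M.~Drton and B.~Sturmfels,
\emph{Maximum likelihood estimates for Gaussian mixtures are transcendental},
arXiv:1508.06958 (2015).

\bibitem{Cox} G.~Cox,
\emph{Almost sure uniqueness of a global minimum without convexity},
Ann. Statist. \textbf{48} (2020); arXiv:1803.02415.

\bibitem{Dwivedi} R.~Dwivedi, N.~Ho, K.~Khamaru, M.~J. Wainwright, M.~I. Jordan and B.~Yu,
\emph{Sharp analysis of expectation-maximization for weakly identifiable models},
Proc. AISTATS, PMLR \textbf{108} (2020); arXiv:1902.00194.

\bibitem{Gautschi} W.~Gautschi,
\emph{Orthogonal Polynomials: Computation and Approximation}, Oxford University Press, 2004.

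\bibitem{GL} A.~A. Gonchar and G.~L\'opez Lagomasino,
\emph{On Markov's theorem for multipoint Pad\'e approximants},
Math. USSR-Sb. \textbf{34} (1978), 449--459.

\bibitem{Johnson} N.~L. Johnson,
\emph{The folded normal distribution: accuracy of estimation by maximum likelihood},
Technometrics \textbf{4} (1962), 249--256.

\bibitem{KN} M.~G. Krein and A.~A. Nudel'man,
\emph{The Markov Moment Problem and Extremal Problems}, American Mathematical Society, 1977.

\bibitem{LNN} F.~C. Leone, L.~S. Nelson and R.~B. Nottingham,
\emph{The folded normal distribution}, Technometrics \textbf{3} (1961), 543--550.

\bibitem{Mallik} K.~Mallik,
\emph{Orbit-Hausdorff consistency of maximum likelihood estimators for the folded normal model and
finite Gaussian mixtures}, arXiv:2509.12206 (2025).

\bibitem{Reeds} J.~A. Reeds,
\emph{Asymptotic number of roots of Cauchy location likelihood equations},
Ann. Statist. \textbf{13} (1985), 775--784.

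\bibitem{Sundberg} R.~Sundberg,
\emph{On estimation and testing for the folded normal distribution},
Comm. Statist. \textbf{3} (1974), 55--72.

\bibitem{TBH} M.~Tsagris, C.~Beneki and H.~Hassani,
\emph{On the folded normal distribution}, Mathematics \textbf{2} (2014), 12--28.

\bibitem{Wall} H.~S. Wall,
\emph{Analytic Theory of Continued Fractions}, Van Nostrand, 1948.

\bibitem{Wang} H.~Wang,
\emph{Almost-sure uniqueness of the Gaussian location NPMLE}, arXiv:2609.23903 (2026).

\end{thebibliography}

\end{document}
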